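# The Lowest Critical Line of Random Threshold Networks over All Wirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronously updated threshold networks with a large threshold $h$ and independent random signs $\pm1$ on an arbitrary finite directed graph. For randomly wired networks, the annealed approximation gives the critical connectivity $h^2/(2\ln h)$. We prove that no wiring lowers this line for the density of unfrozen nodes. If all in-degrees are at most $K\simeq(1-\epsilon)h^2/(2\ln h)$, then every node takes one and the same value on all attractors, except with probability $o(1/K)$. The constant is sharp. We then determine the lowest maximal in-degree $K_c$ at which some wiring lets unfrozen nodes percolate, as a function of the maximal out-degree $D\ge2$. If $\ln D=h^{\alpha+o(1)}$, then $K_c\sim h^2/[2(1+\alpha)\ln h]$ for $0\le\alpha<1$, $K_c=h^{3-\alpha+o(1)}$ for $1\le\alpha<2$, and $K_c=h^{1+o(1)}$ for $\alpha\ge2$. The first two laws also hold for Poisson distributed thresholds. The results concern the quenched network and assume neither tree-likeness nor expansion.

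## I. Introduction

Networks of on/off units are a standard caricature of gene regulation and of neural tissue. Kauffman [1] found that random networks of this kind have two regimes. In the ordered regime most nodes freeze, and the rest form isolated islands. In the chaotic regime the unfrozen nodes percolate and perturbations spread. The boundary is usually located with the annealed approximation of Derrida and Pomeau [2], which redraws the network at every time step.

For Random Threshold Networks (RTN) this calculation was carried out in [3,4,5]. Rohlf [6] extended it to large and to inhomogeneous thresholds, and obtained for Poissonian random wiring

$$K_c\sim \frac{h^2}{2\ln h}\qquad(h\to\infty).\tag{1}$$

He also argued that, once correlations are present, the whole topology has to be taken into account, including the outputs of the nodes. This raises the question of how far the wiring alone can push the critical line below Eq. (1).

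The closest earlier work is the semi-annealed theory of Pomerance, Ott, Girvan and Losert [7], which was later related to percolation and applied to threshold rules [8]. It predicts stability on a given graph from the largest eigenvalue of a weighted adjacency matrix. It assumes a locally tree-like graph and redraws the rules in time. Rigorous results for quenched Boolean networks also rely on random or tree-like wiring [9,10], as does the recent analysis of fixed points in [11]. We know of no earlier bound of the order of Eq. (1) that holds on all graphs and for all attractors. The usual construction of the frozen core, which starts from nodes with constant rules, does not provide one. It can fail even in ordered random networks [12], and here a node with more than $h$ inputs never has a constant rule.

In this paper the wiring is arbitrary and only the signs and thresholds are random. First, we prove that below the line (1), at large $h$, a node is unfrozen with probability $o(1/K)$ on every wiring of in-degree at most $K$. This covers lattices, modular and fully connected graphs, and graphs with hubs of any size. Second, we prove that unfrozen nodes do not percolate as long as the out-degrees stay below an explicit bound. Third, we construct wirings that match both results. It follows that Eq. (1) is the exact infimum over all wirings with out-degree $\exp(h^{o(1)})$. Larger hubs lower the percolation line, first through its constant and then through its exponent.

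## II. Random Threshold Networks

A *wiring* is a directed graph on $N<\infty$ nodes. Self-loops and reciprocal links are allowed, and multiple links are not. Let $\partial i$ be the set of inputs of node $i$. Each link $j\to i$ carries a sign $c_{ij}=\pm1$. The signs are independent and uniform. Each node has an integer threshold $h_i\ge0$, which is the absolute threshold of [6]. The thresholds are independent of each other and of the signs. We call $(h_i,(c_{ij})_{j\in\partial i})$ the *row* of $i$, so different rows are independent.

A state is a vector $x\in\{\pm1\}^N$, and node $i$ is *active* if $x_i=+1$. All nodes are updated at once by the map

$$F(x)_i=\begin{cases}+1,&S_i(x)>h_i,\\-1,&\text{otherwise,}\end{cases}\qquad S_i(x)=\sum_{j\in\partial i}c_{ij}x_j .$$

The rows never change in time. For a fixed state $x$, the sum $S_i(x)$ is distributed as $W_{|\partial i|}$, where $W_k$ denotes a sum of $k$ independent uniform signs.

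A node is *frozen* if it has the same value in all states of all attractors, and *unfrozen* otherwise. The *cluster* $\mathcal C(i)$ is the set of nodes from which a directed path of unfrozen nodes leads to $i$. It is empty if $i$ is frozen. On the attractors, $\mathcal C(i)$ is an autonomous subsystem, because all its other inputs are frozen. Two trajectories on attractors that agree on $\mathcal C(i)$ therefore agree at $i$ from then on.

Consider all wirings with in-degrees at most $K$ and out-degrees at most $D$. This class *percolates* if

$$\inf_n\ \sup_{\text{wirings},\ i}\ P(|\mathcal C(i)|\ge n)>0 .$$

For the homogeneous threshold $h_i\equiv h$, let $K_c(h,D)$ be the smallest $K$ for which it does.

## III. Calculating the critical line

Throughout, $h$ and $K$ are integers, and

$$\theta=\frac{h^2}{2K},\qquad Q=\min\Big\{\frac{h^3}{K},\ \frac{e^{\theta}}{h}\Big\}.$$

### A. A lower bound for every wiring

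**Theorem 1.** *Fix $0<\epsilon\le1$, put $\gamma=\epsilon/50$, and let $h$ be sufficiently large in terms of $\epsilon$. Suppose that*

$$h\ln h\le K\le\frac{h^2}{2(1+\epsilon)\ln h},$$

*and that $P(h_u<h)\le e^{-h^2/K}$ for every node $u$. Then the following hold for every wiring with in-degrees at most $K$ and every node $i$.*

*(a) Node $i$ is unfrozen with probability at most $h^{-\gamma}/K$.*

*(b) If the out-degrees are at most $D$, with $\ln D\le h^{-\epsilon}Q$, then for all integers $\ell\ge1$,*

$$P\big(|\mathcal C(i)|>(K+D+1)^{\ell}\big)\le h^{-\gamma\ell}.$$

Neither bound depends on $N$, and part (a) places no restriction on the out-degrees. For example, a fully connected network with $N\le h^2/[2(1+\epsilon)\ln h]$ and homogeneous threshold has a globally attracting fixed point with probability at least $1-h^{-\gamma}$.

The proof has three steps.

1. If a node has $\gamma h$ active inputs on some attractor, we trace the activity backwards in time. The sets of active nodes that we select grow geometrically until one of them has very improbable rows (Appendix A).
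2. Once few inputs are active, a bounded number of comparisons with one reference trajectory determines the state of a typical node on all attractors (Appendix B).
3. The exceptional nodes do not percolate (Appendix C).

### B. Wirings that attain the bound

**Theorem 2.** *Fix $0<\epsilon\le1$, let $h$ be sufficiently large in terms of $\epsilon$, and let $h\ln h\le K\le h^2$. Suppose that the thresholds are identically distributed, with $P(h_u\le h)\ge1/2$.*

*(a) If $K\ge(1+\epsilon)h^2/(2\ln h)$, then for every $\ell$ there are a wiring with in-degrees at most $K$ and out-degrees at most $2$, and a node $i$, such that $P(|\mathcal C(i)|\ge\ell)\ge1/K$.*

*(b) If $\ln D\ge h^{\epsilon}\max\{Q,1\}$, then the class with in-degrees at most $K$ and out-degrees at most $D$ percolates.*

Part (a) shows that the constant in Theorem 1(a) cannot be improved. Its mechanism is ordinary damage spreading between two fixed initial states.

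Part (b) uses a different mechanism. A node with a self-loop is occasionally bistable, and we call such nodes switches. We let a whole block of nodes read the same $J$ switches. In a rare block where all $J$ are bistable, the chance that a node is unfrozen is enlarged by a factor of order $J$. Roughly $e^\theta/h$ switches make the unfrozen paths branch, and $2h$ switches always suffice, at a cost of order $h^3/K$ in log-probability. These are the two terms in $Q$. If blocks are large enough, the many exits from one rare block lead to further rare blocks. The proofs are in Appendix D.

### C. Scaling of the lowest critical line

**Corollary 3.** *Let $h\to\infty$, with $D=D(h)\ge2$ and $\ln D=h^{\alpha+o(1)}$ for a fixed $\alpha\ge0$. Then*

$$K_c(h,D)=\begin{cases}(1+o(1))\,\dfrac{h^2}{2(1+\alpha)\ln h},&0\le\alpha<1,\\[2mm] h^{3-\alpha+o(1)},&1\le\alpha<2,\\[1mm] h^{1+o(1)},&\alpha\ge2.\end{cases}\tag{2}$$

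*Proof.* Percolation is monotone in $K$. Fix a small $\eta>0$, and apply the theorems with $\epsilon$ small in terms of $\eta$ and $\alpha$.

Let $\alpha<1$. The value $K=\lfloor(1-\eta)h^2/[2(1+\alpha)\ln h]\rfloor$ gives $Q\ge h^{\min(1,\alpha+\eta)}$, so Theorem 1(b) excludes percolation. Now replace $1-\eta$ by $1+\eta$. If $\alpha=0$, Theorem 2(a) gives percolation. If $\alpha>0$, then $\max\{Q,1\}\le h^{\alpha-c}$ for some $c>0$, and Theorem 2(b) gives percolation.

For $1\le\alpha<2$, the value $K=\lfloor h^{3-\alpha-\eta}\rfloor$ gives $Q\ge h^{\alpha+\eta}$, so Theorem 1(b) applies. For $\alpha\ge2$, note that all nodes are frozen when $K\le h$. The upper bound for $\alpha=1$ follows from Theorem 2(a). For $\alpha>1$ it follows from Theorem 2(b) with $K=\lceil h^{\max(3-\alpha,1)+\eta}\rceil$. ∎

The case $\alpha=0$ includes all out-degrees that are polynomial in $h$. There Eq. (2) reduces to Eq. (1).

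### D. Poisson distributed thresholds

Let the thresholds be Poisson distributed with mean $h$, as in [6], and fix $\eta>0$. Put $h'=\lfloor(1-\eta)h\rfloor$. Then $P(h_u<h')\le e^{-\eta^2h/2}$, which is at most $e^{-h'^2/K}$ when $K\ge h'\ln h'$ and $h$ is large. So Theorem 1 applies with $h'$ in place of $h$. Theorem 2 applies with $\lceil(1+\eta)h\rceil$ in place of $h$. Letting $\eta\to0$ shows that the first two lines of Eq. (2) also hold for these thresholds.

## IV. Discussion

The law (1) was derived for random wiring in an approximation that ignores loops and memory. We have shown that, to leading order, it is a lower bound for quenched networks on every wiring whose out-degrees are $\exp(h^{o(1)})$. Short loops and clustering cannot move it down. The output side of the topology does matter, as was argued in [6]. For random signs and a given maximal in-degree, however, it lowers the leading order only at the stretched-exponential scale of Eq. (2).

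There is no corresponding upper bound for all wirings. Take a homogeneous threshold $h\ge1$ and a ring of layers of $K$ nodes, each layer reading all of the previous one. With probability tending to one as the ring grows, some layer has only positive signs and each row of the next layer has sign sum $0$ or $\pm1$. The first of these layers is unanimous, so the second is inactive. The whole ring is then frozen, whatever the value of $K$.

Equation (2) also separates two notions of order. For $\alpha>0$ there is a range of $K$ in which unfrozen nodes can percolate, although by Theorem 1(a) they are rare on every wiring. In that range we prove percolation of unfrozen nodes. We do not claim that a single flipped spin spreads there.

All results are asymptotic in $h$ and use synchronous updating. We have not optimized the constants. The corrections to Eq. (2), and the lowest critical line at small thresholds, remain open.

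## Appendix A: Few inputs are active on any attractor

Appendices A–C assume the hypotheses of Theorem 1. These give

$$\theta\ge(1+\epsilon)\ln h,\qquad K\le h^2,\qquad Q\ge h^{\epsilon}.$$

Inequalities are asserted for $h$ large in terms of $\epsilon$. Set

$$s=\gamma h,\quad L=\lceil2/\gamma\rceil,\quad M=\frac{2L+1}{\gamma^3},\quad b=\frac KM,\quad Z=h^{-30\gamma}Q .$$

Then $b\ge s\ge L$ and $Z\ge h^{20\gamma}$. The *upstream distance* of $v$ from $u$ is the length of the shortest directed path from $v$ to $u$.

**Lemma 4.** *Let $\mu=(K/h)e^{-(1-9\gamma)\theta}$. For every node $u$, every fixed state $x$, and $1\le w\le2s$,*

$$P(S_u(x)>h_u-4s)\le2e^{-(1-8\gamma)\theta},\tag{A1}$$

$$P(|S_u(x)-h_u|\le w)\le w\mu/K.\tag{A2}$$

*Proof.* The event $h_u<h$ has probability at most $e^{-2\theta}\le h^{-1}e^{-\theta}$. For $k\le K$, Hoeffding's inequality gives

$$P(W_k\ge h-4s)\le e^{-(1-4\gamma)^2\theta}\le e^{-(1-8\gamma)\theta}.$$

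This proves (A1).

Let $a\ge h-2s$ be an integer. The values $a,a-2,\dots,a-2\lfloor s\rfloor$ are all at least $h-4s>0$, and each is at least as likely as $a$. Hence $P(W_k=a)\le s^{-1}e^{-(1-8\gamma)\theta}$. At most $3w$ integers lie within $w$ of $h_u$. The constant factors are absorbed by $e^{\gamma\theta}\ge h^\gamma$, which proves (A2). ∎

**Counting sets of inputs.** For a set $A$ of nodes and $w\ge1$, let $\mathcal Y_w(A)$ be the family of disjoint unions $\bigsqcup_{a\in A}Y_a$ in which each $Y_a\subset\partial a$ is empty or has at least $w$ elements. For $n\ge w$ we have $\binom Kn\le(eK/w)^n$. Therefore

$$\sum_{Y\in\mathcal Y_w(A)}\Big(\frac w{6K}\Big)^{|Y|}\le\Big(1+\sum_{n\ge1}(e/6)^n\Big)^{|A|}\le2^{|A|}.\tag{A3}$$

Call $A$ *$m$-reachable* from $v$ if there is a chain $\{v\}=A_0,A_1,\dots,A_m=A$ with

$$A_t\in\mathcal Y_s(A_{t-1}),\qquad |A_t|\ge L|A_{t-1}|\qquad(1\le t\le m).$$

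This property depends only on the wiring. It implies $|A|\ge sL^{m-1}\ge sm$.

Put $z=s/(6K)$. Applying (A3) $m$ times gives

$$\sum_{\text{chains}}\ \prod_{t=1}^m z^{|A_t|}2^{-|A_{t-1}|}\le1 .$$

If $|A_m|=n$, then $\sum_{t=0}^m|A_t|\le(1+\gamma)n$, so the chain contributes at least $(z/2)^{(1+\gamma)n}$. Moreover $2/z=6h/(\gamma\theta)\le h$. The number of $m$-reachable sets of size $n$ is thus at most

$$h^{(1+\gamma)n}\le e^{\frac{1+\gamma}{1+\epsilon}\theta n}\le e^{(1-24\gamma)\theta n}.\tag{A4}$$

**Defective sets.** Write $x^Y$ for the state whose set of active nodes is $Y$. A set $A$ of size $n\ge1$ is *defective* if at least one of the following holds.

- **(D1)** There is $Y\in\mathcal Y_b(A)$ with $|Y|\le Ln$ such that at least $(1-\gamma)n$ nodes $a\in A$ satisfy $S_a(x^Y)>h_a-4s$.
- **(D2)** There is $Y'\subset\bigcup_{a\in A}\partial a$, with $|Y'|\le Ln$ and $|Y'\cap\partial a|<b$ for all $a\in A$, such that at least $\gamma n$ nodes $a\in A$ satisfy $\sum_{j\in Y'\cap\partial a}c_{aj}\ge s$.

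Both events depend only on the rows of $A$.

By (A3), there are at most $2^n(6M)^{Ln}$ choices of $Y$ in (D1). By (A1) and the independence of the rows,

$$P(\mathrm{D1})\le2^n(6M)^{Ln}\cdot2^n\big(2e^{-(1-8\gamma)\theta}\big)^{(1-\gamma)n}\le\big[8(6M)^L\big]^ne^{-(1-9\gamma)\theta n}.$$

In (D2) there are at most $(eK/L)^{Ln}\le e^{2L\theta n}$ choices of $Y'$. By Hoeffding's inequality, each node meets its condition with probability at most $e^{-s^2/2b}=e^{-\gamma^2M\theta}$. Hence

$$P(\mathrm{D2})\le e^{2L\theta n}\,2^n\,e^{-\gamma^3M\theta n}=2^ne^{-\theta n}.$$

Together, $P(A\text{ is defective})\le e^{-(1-10\gamma)\theta n}$.

Let $\mathcal B_{v,m}$ be the event that some set that is $m$-reachable from $v$ is defective. It depends only on rows within upstream distance $m$ of $v$. By (A4),

$$P(\mathcal B_{v,m})\le\sum_{n\ge sm}e^{-14\gamma\theta n}\le e^{-\gamma\theta sm}\le e^{-Zm},\tag{A5}$$

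where we used $\gamma\theta s=\gamma^2h^3/(2K)\ge Z$.

**Lemma 5.** *If none of the events $\mathcal B_{v,m}$, $m\ge1$, occurs, then $v$ has fewer than $s$ active inputs in every attractor state.*

*Proof.* Suppose that all nodes of a set $A$ are active in $F(x)$. We select nodes that are active in $x$ in two passes. This greedy choice of a short certificate follows the spirit of the Kleitman–Winston algorithm [13].

In the first pass, go through the nodes $a\in A$. Whenever $a$ has at least $b$ active inputs that are not yet selected, select all of them. This gives a set $Y\in\mathcal Y_b(A)$. The second pass does the same with $s$ in place of $b$, and gives a set $Y'$ disjoint from $Y$.

By construction $Y\cup Y'\in\mathcal Y_s(A)$. Every $a\in A$ has fewer than $b$ inputs in $Y'$, and fewer than $s$ active inputs outside $Y\cup Y'$. Consequently,

$$h_a<S_a(x)\le S_a(x^Y)+2\sum_{j\in Y'\cap\partial a}c_{aj}+2s .$$

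So every $a\in A$ satisfies the inequality in (D1) or the inequality in (D2). It follows that either $A$ is defective or $|Y\cup Y'|\ge L|A|$.

Now suppose that $v$ has at least $s$ active inputs in an attractor state, and let $A_1$ be the set of these inputs. It is $1$-reachable from $v$. Every attractor state has a predecessor on the attractor, so the step above can be repeated indefinitely. No reachable set is defective, so we obtain sets $A_m$ with $|A_m|\ge L^m$ for all $m$. This is impossible in a finite network. ∎

## Appendix B: Freezing of a given node

Since $K/h\le h$ and $\gamma\le1/50$,

$$\mu\le h^{1-(1-9\gamma)(1+50\gamma)}\le h^{-32\gamma}.$$

Put $n_t=s\,h^{-t\gamma}$, and let $T$ be the least integer $t\ge0$ with $n_t\mu\le h^{-2\gamma}$. Then $T\le\lceil1/\gamma\rceil$.

If $T\ge1$, then $s\mu>h^{-2\gamma}$. This forces $\theta\le3\ln h$, and so

$$n_T>h^{-3\gamma}/\mu\ge h^{-3\gamma}\,h^{-1}e^{\theta}\,h^{-27\gamma}\ge Z.\tag{B1}$$

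In all cases $1\le n_t\le s$ for $0\le t\le T$.

Let $y(0)$ be the state with no active node, and let $y(t+1)=F(y(t))$. For $0\le t\le T$ define

$$U_{t+1}=\{u:\ |S_u(y(t))-h_u|\le2n_t\}.$$

The event $u\in U_{t+1}$ depends only on rows within upstream distance $t$ of $u$. Changing one input changes $S_u$ by $2$, so we have the following rule.

> **(R)** If $u\notin U_{t+1}$ and $x$ differs from $y(t)$ at fewer than $n_t$ inputs of $u$, then $F(x)_u=y_u(t+1)$.

Because of loops, $y(t)$ may depend on the row of $u$ itself. The next lemma removes this dependence by a cavity-type argument.

**Lemma 6.** *For every set $V$ of nodes and $0\le t\le T$,*

$$P(V\subset U_{t+1})\le\big(2^{t+1}n_t\mu/K\big)^{|V|}.$$

*Proof.* Prescribe values $\xi$ for the nodes of $V$ at times $1,\dots,t$. There are $2^{t|V|}$ prescriptions. Let $y^\xi$ be the trajectory from $y(0)$ in which $V$ follows $\xi$ and all other nodes follow $F$. It depends only on the rows outside $V$.

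Condition on those rows. The events $|S_u(y^\xi(t))-h_u|\le2n_t$, for $u\in V$, are then independent. By (A2), each has probability at most $2n_t\mu/K$. The true trajectory equals $y^\xi$ for one $\xi$, so a union bound completes the proof. ∎

Call $v$ *overloaded at level $t$*, for $1\le t\le T$, if at least $n_t$ of its inputs lie in $U_t$. Put $\nu=\lceil n_t\rceil$. By Lemma 6 and (B1), this event has probability at most

$$\binom K\nu\Big(\frac{2^tn_{t-1}\mu}K\Big)^{\nu}\le\big(e\,2^th^{\gamma}\mu\big)^\nu\le e^{-Z}.\tag{B2}$$

For $m\ge1$, let $\mathcal E_{u,m}$ be the event that $\mathcal B_{v,m}$ occurs for some $v$ within upstream distance $T$ of $u$. For $m=1$, include also the event that some such $v$ is overloaded at some level. Then $\mathcal E_{u,m}$ depends only on rows within upstream distance $\rho_m=2T+m$ of $u$. By (A5) and (B2),

$$P(\mathcal E_{u,m})\le(K+1)^T(T+1)e^{-Zm}\le p_m:=e^{-Zm/2}.$$

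Call $u$ *marginal* if $u\in U_{T+1}$. By Lemma 6 and the choice of $T$, all nodes of a given set $V$ are marginal with probability at most $p_0^{|V|}$, where

$$p_0=2^{T+1}h^{-2\gamma}/K .$$

**Lemma 7.** *If $u$ is unfrozen, then $u$ is marginal or some $\mathcal E_{u,m}$ occurs.*

*Proof.* Suppose that no $\mathcal E_{u,m}$ occurs. We claim the following for $0\le t\le T$. If $v$ is within upstream distance $T-t$ of $u$, then every attractor state differs from $y(t)$ at fewer than $n_t$ inputs of $v$.

For $t=0$ this is Lemma 5. Assume it for some $t<T$, and let $v$ be within upstream distance $T-t-1$. Each input of $v$ is within upstream distance $T-t$. Every attractor state is the image of an attractor state. By (R), it therefore agrees with $y(t+1)$ at all inputs of $v$ outside $U_{t+1}$. Fewer than $n_{t+1}$ inputs of $v$ lie in $U_{t+1}$, because $v$ is not overloaded. This proves the claim.

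Take $t=T$ and apply (R) once more. If $u$ is not marginal, it has the value $y_u(T+1)$ in every attractor state. ∎

Node $i$ is thus unfrozen with probability at most $p_0+\sum_{m\ge1}p_m\le h^{-\gamma}/K$. This proves Theorem 1(a).

## Appendix C: Absence of percolation

We use a covering argument of the kind familiar from continuum percolation with random radii [14]. Distances in this appendix ignore the directions of links. With $\Delta=K+D+1$, a ball $B(v,\rho)$ has at most $\Delta^\rho$ nodes.

Suppose that $|\mathcal C(i)|>\Delta^\ell$. Then there is a self-avoiding path $i=u_0,u_1,\dots$ of unfrozen nodes, with $u_{k+1}\in\partial u_k$, that ends at distance greater than $\ell$ from $i$.

**Choosing disjoint balls.** For each node $v$ of the path at which some $\mathcal E_{v,m}$ occurs, choose one such $m$ and form the ball $B(v,\rho_m)$. Go through these balls in order of decreasing radius, and keep a ball if it is disjoint from those already kept. The doubled kept balls $B(v,2\rho_m)$ cover the centers of all the balls. By Lemma 7, every node of the path outside the doubled kept balls is marginal.

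**Recording the path.** Start at $u_0$ and repeat the following until the path is used up.

- If the current node lies in no doubled kept ball, record it as marginal and move to the next node. This step has *length* $1$.
- Otherwise, record a pair $(v,m)$ whose doubled kept ball contains the current node. Move to the successor of the last node of the path in that doubled ball. This step has length $4\rho_m+1$.

The length of a step bounds the distance that it covers, so the total length is at least $\ell$. No marginal node and no ball is recorded twice.

**Probability of a record.** The recorded balls $B(v,\rho_m)$ are disjoint. Each recorded marginal node $u$ is farther than $2\rho_m\ge\rho_m+T$ from each recorded center $v$, so $B(u,T)$ misses all recorded balls.

Fix a record with these geometric properties. Its events $\mathcal E_{v,m}$, and the event that all its marginal nodes are marginal, depend on disjoint sets of rows. They all occur with probability at most the product of one factor $p_0$ for each marginal node and one factor $p_m$ for each pair $(v,m)$.

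**Summing over records.** A step of the first kind leaves at most $K$ choices for the next node. A step of the second kind with given $m$ leaves at most $\Delta^{2\rho_m}$ choices for $v$ and $\Delta^{2\rho_m+1}$ choices for the next node. Weight each step by $h^{\gamma\cdot\text{length}}$. The total weight of one step is then at most

$$\Sigma=h^\gamma Kp_0+\sum_{m\ge1}(h^\gamma\Delta)^{4\rho_m+1}e^{-Zm/2}.$$

The first term is $2^{T+1}h^{-\gamma}$. In the sum, $4\rho_m+1\le(8T+5)m$. Also $\ln(h^\gamma\Delta)=o(Z)$, because $\ln D\le h^{-20\gamma}Z$ and $Z\ge h^{20\gamma}$. Hence $\Sigma\le1/2$, and

$$P(|\mathcal C(i)|>\Delta^\ell)\le h^{-\gamma\ell}\sum_{k\ge1}\Sigma^k\le h^{-\gamma\ell}.$$

This proves Theorem 1(b). ∎

## Appendix D: Construction of percolating wirings

We now assume the hypotheses of Theorem 2. For integers $a\ge0$ and $J\ge1$, put

$$g_k(a,J)=P(a-J<W_k\le a+J).$$

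This is nonincreasing in $a$, since

$$g_k(a,J)-g_k(a+1,J)=P(W_k=a+1-J)-P(W_k=a+1+J)\ge0 .$$

Averaging $g_k(h_u,J)$ over a threshold therefore gives at least $g_k(h,J)/2$.

Suppose that $\theta\le2\ln h$ and $K-h\le k\le K$. The de Moivre–Laplace theorem gives $P(W_k=a)\ge e^{-\theta}/(2h)$ for all $0\le a\le h+1$ with the parity of $k$. At least $J/2$ such values lie in $(h-J,h+J]$ when $J\le h$. Hence

$$g_k(h,J)\ge\frac{J e^{-\theta}}{4h}\qquad(1\le J\le h).\tag{D.1}$$

A *source* is a node without inputs. It is inactive after the first update, and we always start it inactive. A *switch* is a node $v$ with a self-loop and $K-1$ private sources as inputs.

Suppose that the sources of $v$ contribute $h_v$ or $h_v+1$ to its sum. Then $v$ copies its own state if $c_{vv}=+1$, in which case we call it *bistable*, and inverts its state if $c_{vv}=-1$. For any other contribution its output is constant.

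Let $p$ be the probability that a switch is bistable. Then $p\ge g_{K-1}(h,1)/4$. The standard entropy bound on binomial coefficients gives $P(W_k=a)\ge e^{-a^2/k}/(k+1)$ for every possible value $a$. So

$$\ln(1/p)\le3(\theta+\ln h).\tag{D.2}$$

### Proof of Theorem 2(a)

Take a complete $K$-ary tree of height $n$, with links directed towards the root, whose leaves are switches. All out-degrees are at most $2$. Compare two runs. In the first, all switches start active, and in the second they start inactive. All other nodes start inactive.

At every time $t\ge1$ the two runs differ at a leaf with probability $2p\in(0,1/2]$, independently for different leaves.

Let $\phi(d)$ be the probability that a node with $K$ inputs and a fresh row has different outputs in two runs whose inputs differ independently with probability $d$. The random signs make the signed inputs of each run uniform. The noise-sensitivity formula [15] then gives

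$$\phi(d)=\tfrac12\sum_{m\ge1}f_m\,[1-(1-2d)^m],$$

where $f_m\ge0$ is the mean Fourier weight of the rule at level $m$, and $\sum_m f_m\le1$. So $\phi$ is nondecreasing on $[0,1/2]$ and maps this interval into itself.

Considering only the case of exactly one differing input gives $\phi(d)\ge\bar d\,d\,(1-d)^{K-1}$. Here $\bar d=2Kp$ is the annealed one-step damage of [6] for in-degree $K$. By (D.1) and $\theta\le(\ln h)/(1+\epsilon)$,

$$\bar d\ge\frac{Ke^{-\theta}}{8h}\to\infty .$$

Thus $\phi(d)\ge2d$ for $d\le1/K$, and $\phi^n(2p)\ge1/K$ for all large $n$.

Disjoint subtrees have independent rows. At time $2^N+n$, the runs therefore differ at the root with probability exactly $\phi^n(2p)$. Such a difference can be traced back, one level per time step, to a leaf. Both runs are on attractors at all these times, so every node of that path is unfrozen. Taking $n\ge\ell$ proves the claim. ∎

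### Proof of Theorem 2(b)

**Parameters.** We choose an integer $J$ below, and put

$$k=K-J,\qquad \pi=\tfrac12g_k(h,J),\qquad r=\lceil J\log_2(1/p)\rceil+1 .$$

We need

$$k\pi\ge2\qquad\text{and}\qquad r\ln K\le h^\epsilon\max\{Q,1\}.\tag{D.3}$$

By (D.2), $r\ln K=O(J(\theta+\ln h)\ln h)$.

*Case 1: $e^\theta/h\le h^{1-\epsilon/2}$.* Then $\theta\le2\ln h$ and $Q=e^\theta/h$. Take $J=\lceil h^{\epsilon/2}\max\{Q,1\}\rceil$, which is at most $h$. We have $k\ge h^2/(5\ln h)$, so (D.1) gives $k\pi\ge h^{\epsilon/2}/(40\ln h)$. Also $r\ln K=O(h^{\epsilon/2}\max\{Q,1\}\ln^2h)$. Thus (D.3) holds.

*Case 2: $e^\theta/h>h^{1-\epsilon/2}$.* Take $J=2h$. Since $k\le h^2$, we have $g_k(h,2h)\ge\frac12-e^{-9/2}\ge\frac14$, and so $k\pi\ge h/8$. Here $\theta>\ln h$, so $r\ln K=O(h\theta\ln h)$. Now $h^3/K=2h\theta$. Because $e^\theta/\theta$ is increasing for $\theta\ge1$, also $e^\theta/h\ge h\theta\cdot h^{-\epsilon/2}/(2\ln h)$. Thus (D.3) holds again.

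**The wiring.** Take a complete $k$-ary tree with $\ell r$ levels, directed towards the root. Give each node of the last level $k$ private sources in place of children. Cut the tree into *blocks*, which are subtrees of $r$ levels. Give each block $J$ switches of its own, and let every node of the block read all of them.

The in-degrees are at most $K$. The out-degrees are at most $K^r$, which is at most $D$ by (D.3). Call a block *good* if all its switches are bistable. Blocks are good independently, with probability $p^J$.

**A node in a good block.** Let $u$ belong to a good block, and condition on all rows except that of $u$. We claim that $u$ is unfrozen with probability at least $\pi$.

Condition further on $h_u$ and on the vector $\sigma$ of signs with which $u$ reads the switches. Compare two runs in which these switches start in the states $\sigma$ and $-\sigma$, and all other nodes start inactive. The switches keep their states and contribute $+J$ and $-J$ to $S_u$.

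Let $G^+$ and $G^-$ be the contributions of the $k$ other inputs at time $2^N$ in the two runs. The states of those inputs do not depend on the signs with which $u$ reads them. So each of $G^\pm$ is distributed as $W_k$. Reversing the signs of the inputs that differ between the runs exchanges $G^+$ and $G^-$. The pair is therefore exchangeable.

If $G^+>h_u-J$ and $G^-\le h_u+J$, then at the next step $u$ is active in the first run and inactive in the second. Both runs are on attractors, so $u$ is unfrozen. With $I=(h_u-J,h_u+J]$, this event contains the disjoint events

$$\{G^+\in I,\ G^-\le h_u+J\}\qquad\text{and}\qquad\{G^+>h_u+J,\ G^-\in I\}.$$

By exchangeability, their probabilities add up to $P(G^+\in I)=g_k(h_u,J)$. Averaging over $h_u$ proves the claim.

**Branching.** Whether a node is unfrozen depends only on its own row and the rows upstream of it. Reveal first the rows of the switches and sources, and then those of the tree from the leaves to the root. By the claim, the unfrozen nodes stochastically dominate the following open set: each node of a good block is open independently with probability $\pi$.

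Call a child block an *offspring* of its parent block if an open path joins the top node of the parent block to the node where the child block is attached. This defines a Galton–Watson process of blocks. Its mean offspring number is

$$p^J(k\pi)^r\ge p^J2^r\ge2 .$$

It survives with a probability $q>0$ that does not depend on $\ell$. For the root $i$ we obtain $P(|\mathcal C(i)|\ge(\ell-1)r)\ge q$ for every $\ell$. ∎

**Remark.** The long clusters need not be confined to one root. Replace a $k$-ary tree by levels $t=0,\dots,n$, each a copy of $\{1,\dots,k\}^n$. Let $(t,w)$ read the nodes $(t+1,w')$ for which $w'$ agrees with $w$ outside coordinate $t+1$. The nodes upstream of any given node then form a $k$-ary tree.

For part (a), take $k=K$ and put switches on the last level. The out-degrees are at most $K+1$. For part (b), let the nodes of levels $mr,\dots,mr+r-1$ share their switches when they agree outside coordinates $mr+1,\dots,mr+r$. The out-degrees are at most $rK^r+1$, which has the same logarithmic order as before. In both cases a fraction of all nodes that stays positive as $n\to\infty$ has the above wiring upstream, to a depth of order $n$.

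## References

[1] S. A. Kauffman, J. Theor. Biol. **22**, 437 (1969); *The Origins of Order* (Oxford University Press, 1993).

[2] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[3] K. E. Kürten, Phys. Lett. A **129**, 157 (1988).

[4] T. Rohlf and S. Bornholdt, Physica A **310**, 245 (2002).

[5] A. Szejka, T. Mihaljev and B. Drossel, *The phase diagram of random threshold networks*, arXiv:0807.0429.

[6] T. Rohlf, *Critical line in random threshold networks with inhomogeneous thresholds*, arXiv:0707.3621.

[7] A. Pomerance, E. Ott, M. Girvan and W. Losert, *The effect of network topology on the stability of discrete state models of genetic control*, arXiv:0901.4362.

[8] S. Squires, E. Ott and M. Girvan, Phys. Rev. Lett. **109**, 085701 (2012); S. Squires, A. Pomerance, M. Girvan and E. Ott, *Stability of Boolean networks: The joint effects of topology and update rules*, arXiv:1310.1338.

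[9] J. F. Lynch, *Critical points for random Boolean networks*, arXiv:nlin/0110036; S. Schober and M. Bossert, *Analysis of random Boolean networks using the average sensitivity*, arXiv:0704.0197.

[10] C. Seshadhri, Y. Vorobeychik, J. R. Mayo, R. C. Armstrong and J. R. Ruthruff, Phys. Rev. Lett. **107**, 108702 (2011); C. Seshadhri, A. M. Smith, Y. Vorobeychik, J. R. Mayo and R. C. Armstrong, arXiv:1409.4360.

[11] S. Marcus, A. M. Turner, G. Bunin and B. Derrida, *Fixed points of Boolean networks with sparse connections*, arXiv:2603.01008.

[12] M. Möller and B. Drossel, *Formation of the frozen core in critical Boolean networks*, arXiv:1301.6937.

[13] D. J. Kleitman and K. J. Winston, Discrete Math. **41**, 167 (1982).

[14] R. Meester and R. Roy, *Continuum Percolation* (Cambridge University Press, 1996).

[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Sec. 2.4.
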